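# Max-min Fairness Rate Control Beyond Single-User Decoding: Alignment at Weak Interference and Second-Order Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—When receivers treat interference as noise, weighted max-min fair rates are given by a Perron-Frobenius eigenvalue problem. If the interference is weak, what can better codes gain, and which codes are needed? We study complex Gaussian networks with nonzero cross gains, average power constraints and an independent message on each link. Our first result is that weak interference does not make random coding optimal. In every sufficiently weakly coupled network with at least three links and individual power constraints, there are weights for which no Han-Kobayashi scheme attains the max-min capacity, whatever its input distributions and finite super-symbol length. The better code aligns two interferers by letting them share a short codebook. Our second result concerns fixed weights, cross gains of order $\epsilon$, and affine power constraints of which exactly one is tight at $\epsilon=0$. The gap between the max-min capacity and the Perron-Frobenius value is $\Theta(\epsilon^2)$ if the tight constraint omits some link, and $o(\epsilon^2)$ otherwise. We determine its exact coefficient when each omitted link is heard most weakly by a link in the tight constraint.

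**Index Terms**—Max-min fairness, power control, Gaussian interference channel, interference alignment, Han-Kobayashi coding, Perron-Frobenius theory

## I. INTRODUCTION

The rates that a wireless network can guarantee to its flows depend on how its receivers handle interference. Cai, Tan and Low [1] solved the weighted max-min rate and power control problem under single-user decoding. They separated the network layer from the link layer and obtained the optimal powers as a nonlinear Perron-Frobenius eigenvector. With individual power constraints, this solution typically exhausts only one budget. The other transmitters have power that single-user decoding cannot use, so it is natural to compare the solution with the optimum over all codes.

For weak interference, treating interference as noise achieves the sum capacity with two links [2], [3], [4] and with more [4], [5]; see [6] for recent work. It also achieves the capacity region within a constant gap [7]. These results do not determine the max-min capacity for general weights, and a constant gap does not resolve effects that vanish with the interference. For two links, Polyanskiy and Wu [8] showed that if one link operates at its single-user capacity, a weak interferer must use a rate that this link's receiver can decode. At all of these operating points, independent random codebooks suffice.

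The general form of random coding is the Han-Kobayashi scheme [9], [10]. Its single-letter version is suboptimal for some discrete channels [11]. Recent preprints report a counterexample to its Gaussian version [12] and the uncomputability of general Gaussian network capacity [13]. With three or more links, lattice codes improve on it by aligning strong interference [14], [15]. However, the lattice rate $\log(\frac12+w)$ for decoding the sum of two signals of signal-to-noise ratio $w$ [16], [17] exceeds the joint decoding rate $\frac12\log(1+2w)$ only when $w>3/2$. To our knowledge, no alignment gain has been shown to persist as $w\to0$.

We make two contributions.

1. We show that alignment helps however weak the interference is. Under individual power constraints and an explicit weak-interference condition, every network with at least three links has an achievable rate vector outside all finite-letter Han-Kobayashi regions (Theorem 1). Thus, such networks have no low-interference regime in which these schemes give the whole capacity region.
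2. For fixed weights and a unique tight power constraint, we show that the Perron-Frobenius value is optimal over all codes to first order in the cross gains. We bound the second-order gain by two linear programs, which coincide under a condition on the weakest listener of each transmitter (Theorem 2).

Section II gives the model. Sections III-A and III-B prove the two theorems, and Section IV evaluates them on an example. Section V concludes. The appendix proves three supporting lemmas.

We adopt these conventions.

- Logarithms are natural, and vector inequalities are componentwise.
- $N_t$ denotes a $\mathcal{CN}(0,t\mathbf I)$ vector that is independent of the other variables in the expression.
- For $W\in\mathbb C^n$, we write $K(W;t)=\frac1nD(P_W\|P_{N_t})$. Hence $\frac1nh(W)=\log(\pi t)+\frac{\mathbb E\|W\|^2}{nt}-K(W;t)$.
- $\tilde O(\cdot)$ hides powers of $\log(1/\epsilon)$. Constants in asymptotic bounds do not depend on the block length or the code.

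## II. SYSTEM MODEL

There are $L$ links. After normalizing the direct gains, receiver $l$ observes

$$Y_l=X_l+\sqrt\epsilon\sum_{j\ne l}\alpha_{lj}X_j+Z_l,\qquad Z_l\sim\mathcal{CN}(0,v_l\mathbf I),$$

where $v_l>0$ and $\epsilon>0$ sets the strength of the coupling. Let $F_{lj}=|\alpha_{lj}|^2$ and $F_{ll}=0$. The average powers satisfy $\mathbf{Dp}\le\bar{\mathbf p}$, where $\mathbf D\ge0$ has no zero column and $\bar{\mathbf p}>\mathbf 0$.

*Assumption 1:* $F_{lj}>0$ for all $l\ne j$.

Each link carries an independent message, without feedback or cooperation. The capacity region $\mathcal C$ is the closure of the set of link rate vectors achievable with vanishing error probability.

Given a routing matrix $\mathbf R$ and flow weights $\boldsymbol\nu$, let $\mathbf b=\mathbf R\boldsymbol\nu$. We discard idle links, so that $\mathbf b>\mathbf 0$. By the decoupling in [1], the weighted max-min flow rate is

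$$\tau_{\rm cap}=\max\{\tau:\tau\mathbf b\in\mathcal C\}.$$

For single-hop flows, this is the optimum over all codes. For multihop flows, it is the optimum over architectures that forward independent bit streams on the links.

Let $\gamma_l(\tau)=e^{\tau b_l}-1$. With single-user decoding and Shannon rates, the least powers that support $\tau\mathbf b$ solve

$$p_l(\tau)=\gamma_l(\tau)\big(v_l+\epsilon(\mathbf{Fp}(\tau))_l\big).\tag{1}$$

The Perron-Frobenius value $\tau_{\rm PF}$, computed by Algorithm 2 of [1], is the largest $\tau$ for which (1) has a nonnegative solution satisfying the power constraints.

*Definition 1 ($k$-letter Han-Kobayashi scheme):* Each link has finitely many layers. The layer variables $U_u$ have arbitrary distributions and are independent given a time-sharing variable $Q$. The input $X_j\in\mathbb C^k$ is a function of $Q$ and the layers of link $j$, and the powers $\mathbb E\|X_j\|^2/k$ satisfy the constraints. Layer $u$ has rate $r_u\ge0$, and the rate $c_j$ of link $j$ is the sum over its layers. Receiver $l$ chooses a set $\mathcal D_l$ of layers that contains its own, and we require

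$$k\sum_{u\in\mathcal A}r_u\le I(U_{\mathcal A};Y_l\mid U_{\mathcal D_l\setminus\mathcal A},Q)\qquad\forall\,\mathcal A\subset\mathcal D_l.\tag{2}$$

Let $\mathcal H_k$ be the closure of the set of all such vectors $\mathbf c$.

The multiple-access coding theorem gives $\mathcal H_k\subset\mathcal C$. Successive decoding is a special case of (2). For discrete channels, regions of this form describe everything that the corresponding random codebooks achieve under optimal decoding [10].

## III. WEIGHTED MAX-MIN FAIRNESS OVER ALL CODES

### A. Interference Alignment at Weak Interference

Let $L\ge3$ and $\mathbf D=\mathbf I$. Define

$$T=v_1+\bar p_1,\qquad C_1=\log\frac T{v_1},\qquad w_j=\frac{\epsilon F_{1j}\bar p_j}{T},\qquad a=\frac{\min\{w_2,w_3,1\}}4.$$

We assume that, for $(j,i)=(2,3)$ and $(3,2)$,

$$\epsilon F_{1j}\big(v_j+\epsilon F_{j1}\bar p_1+\epsilon F_{ji}\bar p_i\big)\le T,\qquad \epsilon F_{1j}F_{ji}\le\tfrac12F_{1i}.\tag{3}$$

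This holds in every network for small $\epsilon$. In a symmetric network with $F_{lj}=1$, it holds for all $\epsilon\le1/2$ and all powers.

**Theorem 1:** Suppose $L\ge3$, $\mathbf D=\mathbf I$, and (3) holds.

(a) For every $k$, each $\mathbf c\in\mathcal H_k$ with $c_1=C_1$ satisfies $c_2+c_3\le\log(1+w_2+w_3)$.

(b) There is a positive vector $\mathbf c^*\in\mathcal C$ with $c^*_1=C_1$ and

$$c_2^*+c_3^*\ge\log(1+w_2+w_3)+\frac{c_0\,a^3}{\log(1/a)},$$

where $c_0>0$ is an absolute constant.

Consequently, for $\mathbf b=\mathbf c^*$ we have $\max\{\tau:\tau\mathbf b\in\mathcal H_k\}<\tau_{\rm cap}=1$ for every $k$.

Part (a) uses the following lemma. It says that, in a fixed dimension, interference that costs link 1 nothing carries no information.

**Lemma 1:** Fix $k$, $j\ne1$ and $\delta>0$. There is $A<\infty$ such that all independent $X,X'\in\mathbb C^k$ with finite second moments satisfy

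$$I(X';X'+Z_j)\le\delta(1+\mathbb E\|X'\|^2)+A\,g(X,X'),$$

where

$$g(X,X')=kC_1+\frac{\mathbb E\|X\|^2-k\bar p_1}{T}-I(X;X+\sqrt\epsilon\alpha_{1j}X'+Z_1).$$

*Proof of Theorem 1(a):* Consider any $k$-letter scheme. For $j=2,3$, let $V_j$ be the layers of link $j$ in $\mathcal D_1$, and let $r'_j$ be their total rate. Revealing further independent layers can only increase the right side of (2). The Gaussian maximum entropy bound at receiver 1 therefore gives

$$c_1+r'_2+r'_3\le C_1+\log(1+w_2+w_3).$$

With $\Theta=(V_j,Q)$, the constraints at receivers 1 and $j$ also give

$$kc_1\le I(X_1;X_1+\sqrt\epsilon\alpha_{1j}X_j+Z_1\mid\Theta),\qquad k(c_j-r'_j)\le I(X_j;X_j+Z_j\mid\Theta).$$

Given $\Theta$, the inputs $X_1$ and $X_j$ are independent. Averaging Lemma 1 over $\Theta$ yields

$$c_j-r'_j\le\delta(1+\bar p_j)+A(C_1-c_1).$$

Hence

$$c_2+c_3\le\log(1+w_2+w_3)+\delta(2+\bar p_2+\bar p_3)+(2A+1)(C_1-c_1).$$

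This inequality extends to the closure $\mathcal H_k$. Set $c_1=C_1$ and let $\delta\to0$. ∎

For part (b), links 2 and 3 use the same short codebook for one layer. Receiver 1 need not learn which link sent which codeword, and this saves one bit per block. The same saving occurs in unsourced random access [18].

The difficulty is that a code of length $n$ normally loses order $\sqrt n$ bits against capacity. We avoid this loss by superposing ordinary Gaussian layers. The shared layer is reliably decodable once they are removed, and it is almost exactly Gaussian while they are present. Both errors are exponentially small in $n$, so the one bit survives.

Define $\phi(x)=\log\big(1+\frac a{1+xa}\big)$. Since $a\le1/4$,

$$\phi(x)-\phi(x+1)=-\log\Big(1-\frac{a^2}{(1+(x+1)a)^2}\Big)\ge\frac{a^2}4,\qquad 0\le x\le3.\tag{4}$$

Set

$$r_0=\tfrac12(\phi(0)+\phi(2)),\qquad n=\lceil n_0a^{-3}\log(1/a)\rceil,\qquad M=\lceil e^{nr_0}\rceil,$$

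where $n_0$ is a large absolute constant. Call a quantity *negligible* if its absolute value is at most $Cn^Ce^{-na^3/C}$ for an absolute constant $C$. Negligible quantities tend to zero as $n_0\to\infty$, uniformly in $a\le1/4$. Since $r_0\ge a/2$, both $1/M$ and $\log M-nr_0$ are negligible.

Let $\mathcal G=(G_1,\dots,G_M)$ consist of independent $\mathcal{CN}(0,a\mathbf I_n)$ codewords. Let $m_2,m_3$ be independent uniform indices, and let $S$ be the unordered pair $\{m_2,m_3\}$. Then

$$H(S)=2\log M-(1-1/M)\log2.\tag{5}$$

**Lemma 2:** Up to negligible terms:

(i) $H(S\mid G_{m_2}+G_{m_3}+N_1,\mathcal G)=0$.

(ii) $H(m_2\mid G_{m_2}+\xi G_{m_3}+N_{1-|\xi|^2a},\mathcal G)=0$ whenever $|\xi|^2\le1/2$.

(iii) $I(S;G_{m_2}+G_{m_3}+N_t\mid\mathcal G)\ge n\log(1+2a/t)$ whenever $t\ge1+3a$.

*Proof of Theorem 1(b):* Each link $l\ge4$ sends a Gaussian layer at a small fixed positive rate. By Assumption 1 and fact F5 in the appendix, every receiver can decode and remove these layers first. We may thus take $L=3$.

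Let $X_1$ be white Gaussian with power $\bar p_1$, and put $W_j=\sqrt{\epsilon/T}\,\alpha_{1j}X_j$. After scaling, receiver 1 observes $W_2+W_3+N_1$, where $N_1=(X_1+Z_1)/\sqrt T$. Receiver $j\in\{2,3\}$ observes

$$W_j+\xi_jW_i+N_{u_j},\qquad \xi_j=\sqrt\epsilon\,\alpha_{1j}\alpha_{ji}/\alpha_{1i}.$$

Condition (3) states that $|\xi_j|^2w_i+u_j\le1$ and $|\xi_j|^2\le1/2$. By adding noise, we assume that the first of these is an equality.

*The scheme.* Take $k=nJ$. In each of $J$ blocks, draw a fresh copy of $(\mathcal G,m_2,m_3)$ and send

$$W_j=G_{m_j}+B_j,\qquad B_j\sim\mathcal{CN}(0,(w_j-a)\mathbf I_n).$$

This meets the power constraints. Let $E_j\in\mathbb F_3^{MJ}$ be the concatenation of the indicator vectors of the indices of link $j$. The sum $E_2+E_3$ and the sequence of unordered pairs determine each other.

Following Körner and Marton [19], we apply the same linear hash to both links. Let $\Phi:\mathbb F_3^{MJ}\to\mathbb F_3^{\lceil J/100\rceil}$ be a uniformly random linear map. Let $Q$ consist of the codebooks, $\Phi$, $\Phi E_2$ and $\Phi E_3$. The five layers $X_1,B_2,B_3,E_2,E_3$ are independent given $Q$.

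Receiver 1 decodes $B_3$, $B_2$ and $X_1$, in this order. Receiver $j$ decodes $B_j$ and then $E_j$. We compute the rates per block and omit negligible terms.

*The layers $B_j$.* These are independent of $Q$, so conditioning only on the codebooks gives lower bounds on their rates. By F5, receiver 1 can decode $B_3$ at rate

$$\beta_3=n\log\frac{1+w_2+w_3}{1+w_2+a}.$$

Put $t=1+w_2-a\ge1+3a$ and $G=G_{m_2}+G_{m_3}$. Receiver 1 can then decode $B_2$ at rate

$$h(G+N_t\mid\mathcal G)-h(G+N_1\mid\mathcal G)=n\log t+I(S;G+N_t\mid\mathcal G)-I(S;G+N_1\mid\mathcal G).$$

By Lemma 2(iii) and (5), this is at least

$$\beta_2=n\log(1+w_2+a)-2nr_0+\log2.$$

Here $\beta_2>0$ because $2r_0<\phi(0)+\phi(1)=\log(1+2a)$.

By F5, receiver $j$ can decode $B_j$ at rate $n\log\frac{1+w_j}{1+a}$. For $j=3$, this exceeds $\beta_3$. For $j=2$, it exceeds $\beta_2$ by

$$n\Big(\phi(2)-\log\Big(1+\frac a{1+w_2}\Big)\Big)-\log2\ \ge\ n(\phi(2)-\phi(4))-\log2\ >0.$$

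*The layers $E_j$.* We have $H(E_j\mid Q)\ge J\log M-\lceil J/100\rceil\log3$. After removing $B_j$, receiver $j$ sees the channel of Lemma 2(ii) in each block. As $J\to\infty$, it can therefore decode $E_j$ at rate $nr_0-(\log3)/100$ per block.

*The layer $X_1$.* Let $Y'$ be the output of receiver 1 with $B_2$ and $B_3$ removed. Given $Q$ and $E_2+E_3$, the remaining interference is known. Hence

$$I(X_1;Y'\mid Q)\ge kC_1-H(E_2+E_3\mid Y',Q).$$

The variable $Q$ determines $\Phi(E_2+E_3)$. By Lemma 2(i), the hash rate $(\log3)/100$ exceeds the conditional entropy of $S$ per block. The Slepian-Wolf theorem for random linear hashes and Fano's inequality give $H(E_2+E_3\mid Y',Q)=o(J)$.

Let $J\to\infty$. Since $\mathcal C$ is closed, it contains a positive vector with $c_1^*=C_1$ and, up to negligible terms,

$$n(c_2^*+c_3^*)\ge\beta_2+\beta_3+2nr_0-\frac{\log3}{50}=n\log(1+w_2+w_3)+\log2-\frac{\log3}{50}.$$

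For large $n_0$, the gain is at least $1/2$ per block. This proves (b).

Finally, no achievable vector has $c_1>C_1$, the set $\mathcal H_k$ is closed, and $\mathbf c^*\notin\mathcal H_k$ by (a). This proves the last assertion. ∎

*Remark 1:* The construction is a limit of $k$-letter schemes as $k\to\infty$. Part (a) shows that no fixed $k$ suffices, even after taking the closure over all input distributions.

### B. Second-Order Max-Min Capacity

We now allow any $L\ge2$ and any $\mathbf D$, fix $\mathbf b$, and let $\epsilon\to0$. Let $\tau_0$ be the optimal value at $\epsilon=0$, and put

$$\gamma_l^0=\gamma_l(\tau_0),\qquad p_l^0=v_l\gamma^0_l,\qquad T_l=v_l+p_l^0.$$

*Assumption 2:* Exactly one power constraint, written $\mathbf d^\top\mathbf p\le\bar d$, is tight at $\mathbf p^0$.

Let $\mathcal B=\{l:d_l>0\}$ be the set of bottleneck links. The spare powers of the other links form the polytope

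$$\mathcal Y=\{\mathbf y\ge\mathbf 0:\ \mathbf y_{\mathcal B}=\mathbf 0,\ \mathbf D(\mathbf p^0+\mathbf y)\le\bar{\mathbf p}\}.$$

The ratio $F_{lj}/T_l$ measures how well receiver $l$ hears transmitter $j$ before it decodes its own message. For $j\notin\mathcal B$, let

$$t_j^-=\min_{l\ne j}\frac{F_{lj}}{T_l},\qquad t_j^+=\min_{l\in\mathcal B}\frac{F_{lj}}{T_l},$$

and define

$$\kappa^\pm=\max_{\mathbf y\in\mathcal Y}\ \frac{\sum_{l\in\mathcal B}\sum_{j\notin\mathcal B}d_l\gamma_l^0F_{lj}T_j\,t_j^\pm\,y_j}{\sum_{l\in\mathcal B}d_lb_lT_l}.\tag{6}$$

**Theorem 2:** Under Assumptions 1 and 2,

$$\kappa^-\epsilon^2-o(\epsilon^2)\ \le\ \tau_{\rm cap}-\tau_{\rm PF}\ \le\ \kappa^+\epsilon^2+o(\epsilon^2).$$

Both coefficients are positive if some link lies outside $\mathcal B$, and both are zero otherwise. If $t_j^-=t_j^+$ for every $j\notin\mathcal B$, then

$$\tau_{\rm cap}=\tau_{\rm PF}+\kappa^+\epsilon^2+o(\epsilon^2).$$

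*Remark 2:* The last condition always holds when only one link lies outside $\mathcal B$. It also holds when each transmitter causes the same interference-to-noise ratio at all other receivers and $\mathcal B$ contains a most heavily loaded link.

The converse must recover a split into common and private parts from an arbitrary code. For $W\in\mathbb C^n$, define

$$\mu_W(s)=\frac1n\mathbb E\big\|W-\mathbb E[W\mid W+N_{1/s}]\big\|^2,\qquad q_W(s)=\frac{\mu_W(s)}{1-s\mu_W(s)}.$$

For white Gaussian $W$, the function $q_W$ is constant and equals the power. In general, it is nonincreasing and measures the power that remains undecoded at signal-to-noise ratio $s$. Put $\Lambda=\log^2(1/\epsilon)$.

**Lemma 3:** Let $P$ and $v$ lie in a fixed compact subset of $(0,\infty)$. Let $X,W\in\mathbb C^n$ be independent and centered, with $\mathbb E\|X\|^2=nP$ and $\mathbb E\|W\|^2=O(n\epsilon)$. For $0\le z\le q_W(\Lambda)$, put

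$$\eta=\log\Big(1+\frac P{v+z}\Big)-\frac1nI(X;X+W+N_v).$$

(a) $\eta\ge-O(\epsilon^3)$.

(b) If $\eta\le\tilde O(\epsilon^2)$, then $\int_{1/(P+v)}^{1/v}(q_W(s)-z)\,ds=\tilde O(\epsilon^{3/2})$.

*Proof of Theorem 2:* By (1) and Assumption 2, we have $\tau_{\rm PF}=\tau_0-O(\epsilon)$ and $\mathbf d^\top\mathbf p(\tau_{\rm PF})=\bar d$ for small $\epsilon$. For $\tau=\tau_0+O(\epsilon)$, we also have $\mathbf p(\tau)=\mathbf p^0+O(\epsilon)$ and

$$\mathbf d^\top\mathbf p(\tau)-\bar d=(\tau-\tau_{\rm PF})\Big(\sum_ld_lb_lT_l+O(\epsilon)\Big).\tag{7}$$

The assertions about the signs of $\kappa^\pm$ follow from (6) and the two assumptions.

*Achievability.* We may assume $\kappa^->0$. Fix $\theta\in(0,1)$ and a maximizer $\mathbf y$ for $\kappa^-$. Each link $j\notin\mathcal B$ adds a Gaussian common layer of power $\theta y_j$ and rate $r_j=\epsilon\theta^2t_j^-y_j$. Put $r_l=0$ for $l\in\mathcal B$.

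The private powers $\tilde{\mathbf p}$ solve (1) with $\tau b_j$ replaced by $\tau b_j-r_j$. Thus $\tilde p_j=p_j(\tau)-T_jr_j+O(\epsilon^2)$. Substituting this back gives

$$\tilde p_l=p_l(\tau)-\epsilon\gamma_l^0\sum_jF_{lj}T_jr_j+O(\epsilon^3),\qquad l\in\mathcal B.$$

Receiver $l$ decodes its own common layer, then the other common layers, and then its private layer. It sees common layer $j$ at a signal-to-interference-plus-noise ratio of $\epsilon F_{lj}\theta y_j/(T_l+O(\epsilon))$, which supports rate $r_j$.

By (7), the choice $\tau=\tau_{\rm PF}+\theta^3\kappa^-\epsilon^2$ satisfies the tight constraint for small $\epsilon$. The other constraints hold because they are strict at $\mathbf p^0+\theta\mathbf y$. Now let $\theta\to1$.

*Converse.* Let $\tau=\tau_{\rm cap}\in[\tau_{\rm PF},\tau_0]$. By Fano's inequality, there are independent centered inputs in some $\mathbb C^n$, with powers $\mathbf P$, such that

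$$\mathbf{DP}\le\bar{\mathbf p},\qquad \tfrac1nI(X_l;Y_l)\ge\tau b_l-\epsilon^3.$$

The powers are bounded, and the interference-free bound gives $P_l\ge p_l^0-O(\epsilon)$.

Let $W_l$ be the interference at receiver $l$. Write $q_j=q_{X_j}$ and $\mu_j=\mu_{X_j}$, and define

$$s_*=\epsilon\Lambda^2,\qquad x_j=q_j(s_*),\qquad z_l=\epsilon(\mathbf{Fx})_l,\qquad r_j=\int_0^{s_*}\mu_j(s)\,ds-\log(1+s_*x_j).$$

The numbers $x_j$ and $r_j$ play the roles of private power and common rate. Since $\mu_j=q_j/(1+sq_j)$,

$$0\le r_j\le\int_0^{s_*}(q_j(s)-x_j)\,ds=\tilde O(\epsilon).\tag{8}$$

Fact F2 gives $z_l\le q_{W_l}(\Lambda)$ for small $\epsilon$.

*Step 1: Private powers.* Let $U=X_j+Z_j+N_{1/s_*-v_j}$ and $g=1-s_*v_j$. Then

$$Y_j-s_*v_jU=gX_j+W_j+\tilde Z,$$

where $\tilde Z\sim\mathcal{CN}(0,gv_j\mathbf I)$ is independent of $(X_j,U,W_j)$. With $\tilde X=g(X_j-\mathbb E[X_j\mid U])$, it follows that

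$$I(X_j;Y_j)\le I(X_j;U)+I(\tilde X;\tilde X+W_j+\tilde Z).$$

The power of $\tilde X$ is $g^2x_j/(1+s_*x_j)$. It is bounded away from zero, since $I(X_j;U)=O(ns_*)$ while $\tau b_j$ is bounded away from zero. We apply Lemma 3(a) and the identity

$$s_*+\frac{g^2}{gv_j+z_j}=\frac1{v_j+z_j}+\frac{s_*z_j^2}{(gv_j+z_j)(v_j+z_j)}$$

to obtain

$$\tau b_j\le r_j+\log\Big(1+\frac{x_j}{v_j+z_j}\Big)+\tilde O(\epsilon^3).$$

By (8), this gives $x_j\ge p_j^0-\tilde O(\epsilon)$ for all $j$. Hence $z_j\ge\epsilon(\mathbf{Fp}(\tau))_j-\tilde O(\epsilon^2)$. Using the same inequality again,

$$x_j\ge p_j(\tau)-T_jr_j-\tilde O(\epsilon^2).\tag{9}$$

*Step 2: Total powers.* Lemma 3(a), applied to $X_l$, and (9) give

$$P_l\ge\gamma_l(\tau)(v_l+z_l)-O(\epsilon^3)\ge p_l(\tau)-\epsilon\gamma_l^0\sum_jF_{lj}T_jr_j-\tilde O(\epsilon^3).\tag{10}$$

In particular, $P_l\ge p_l(\tau)-\tilde O(\epsilon^2)$. On the other hand, $\mathbf d^\top\mathbf P\le\bar d\le\mathbf d^\top\mathbf p(\tau)$. Therefore $P_l=p_l(\tau)+\tilde O(\epsilon^2)$ for $l\in\mathcal B$.

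This has two consequences for $l\in\mathcal B$. First, $P_l-x_l=\tilde O(\epsilon)$, so $r_l=\tilde O(\epsilon^2)$ by (8). Second, the first inequality in (10) is tight up to $\tilde O(\epsilon^2)$, so Lemma 3(b) applies at receiver $l$.

*Step 3: Common rates.* Fix $l\in\mathcal B$, $j\notin\mathcal B$ and constants $1/T_l<\sigma<\sigma'<1/v_l$. The function $q_{W_l}-z_l$ is nonnegative and nonincreasing on $[0,\Lambda]$. Lemma 3(b) therefore gives

$$q_{W_l}(\sigma)\le z_l+\tilde O(\epsilon^{3/2}).$$

Apply F2 with $s_j=\epsilon F_{lj}\sigma'$ and with $s_i=s_*$ for the other interferers. This is allowed because $1/\sigma'+O(\Lambda^{-2})\le1/\sigma$. It yields $q_j(s_j)\le x_j+\tilde O(\epsilon^{1/2})$. By (8),

$$r_j\le\epsilon F_{lj}\sigma'(P_j-x_j)+\tilde O(\epsilon^{3/2}).$$

Put $y_j=\max\{P_j-p_j^0,0\}$ outside $\mathcal B$, and $\mathbf y_{\mathcal B}=\mathbf 0$. Since $l$ and $\sigma'$ were arbitrary,

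$$r_j\le\epsilon t_j^+y_j+o(\epsilon).\tag{11}$$

Also $\mathbf D(\mathbf p^0+\mathbf y)\le\bar{\mathbf p}+O(\epsilon)$, so $(1-O(\epsilon))\mathbf y\in\mathcal Y$ by Assumption 2. Multiply (10) by $d_l$, sum over $l$, and use (7) and (11). This gives $\tau-\tau_{\rm PF}\le\kappa^+\epsilon^2+o(\epsilon^2)$. ∎

## IV. NUMERICAL EXAMPLES

Consider three single-hop flows with $v_l=1$, $\alpha_{lj}=1$ and individual budgets $\bar p_l=3$.

For $\mathbf b=(2,1,1)^\top$, we have $\tau_0=\log2$, $\mathbf p^0=(3,1,1)^\top$ and $\mathcal B=\{1\}$. Moreover $t_j^-=t_j^+=1/4$, so (6) gives $\kappa^\pm=3/4$. Expanding (1) and applying Theorem 2,

$$\tau_{\rm PF}=\log2-\tfrac34\epsilon-\tfrac{15}{16}\epsilon^2+O(\epsilon^3),\qquad \tau_{\rm cap}=\log2-\tfrac34\epsilon-\tfrac3{16}\epsilon^2+o(\epsilon^2).$$

Now take $\epsilon=0.05$. The network satisfies the noisy-interference condition in [5, (33)], so single-user decoding achieves its sum capacity. It also satisfies (3). When $c_1=\log4$, every finite-letter Han-Kobayashi scheme has $c_2+c_3\le\log1.075$, and Theorem 1 shows that a larger sum is achievable.

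## V. CONCLUSIONS

We compared the Perron-Frobenius solution of max-min rate control with the optimum over all codes in weakly coupled Gaussian networks. With a unique tight constraint, that solution is optimal to first order. Under the weakest-listener condition of Theorem 2, one common layer per link is optimal to second order. With three or more individually constrained links, however, no finite-letter Han-Kobayashi scheme is optimal for all weights.

Three questions remain open.

- We have not determined the second-order coefficient when $\kappa^-<\kappa^+$.
- Theorem 1 concerns particular weights, and we do not know whether alignment helps for generic fixed weights.
- The alignment gain in Theorem 1 is at least of order $\epsilon^3/\log(1/\epsilon)$. Applying [8] to each interferer bounds it by $O(\epsilon^2)$, and its true order is unknown.

## APPENDIX

### A. Standard Inequalities

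All vectors lie in $\mathbb C^n$ and have finite second moments. Let $\mathcal W(W,W')^2$ be the minimum of $\frac1n\mathbb E\|W-W'\|^2$ over couplings.

**F1** ([22]). $I(W;W+N_{1/s})=n\int_0^s\mu_W(u)\,du$.

**F2.** The function $q_W$ is nonincreasing, and $q_W(0)$ is the variance of $W$ per symbol. If $W=\sum_j\lambda_jX_j$ has independent terms and $\sum_j|\lambda_j|^2/s_j\le1/\sigma$, then

$$q_W(\sigma)\ge\sum_j|\lambda_j|^2q_{X_j}(s_j).$$

Indeed, $1/s+q_W(s)=1/\mathcal J(W+N_{1/s})$, where $\mathcal J$ is Fisher information normalized by $\mathcal J(N_t)=1/t$. The monotonicity and the displayed bound follow from Stam's inequality, which says that $1/\mathcal J$ is superadditive over independent sums [23].

**F3** (Talagrand [24]). $\mathcal W(W,N_t)^2\le tK(W;t)$.

**F4.** $K(W'+N_s;t+s)\le K(W;t)+\mathcal W(W,W')^2/s$.

This is a reverse transport inequality of the kind in [25]. To prove it, couple $W$ and $W'$ optimally, and compare $(W,W'+N_s)$ with $(N_t,N_t+N_s)$. The chain rule and convexity bound their divergence by $nK(W;t)+\mathbb E\|W-W'\|^2/s$. Then discard the first component.

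**F5.** If $\mathbb E\|\Xi\|^2\le nu$, then $I(N_t;N_t+\Xi)\ge n\log(1+t/u)$. This follows by bounding $h(N_t\mid N_t+\Xi)$ through the error of a linear estimate.

### B. Proofs of the Lemmas

*Proof of Lemma 1:* Write $\lambda=\sqrt\epsilon\alpha_{1j}$. We have

$$g(X,X')=kK(X+Z_1;T)+\big[I(X;X+Z_1)-I(X;X+\lambda X'+Z_1)\big],$$

and both terms are nonnegative.

Suppose the claim fails along a sequence of pairs with $A\to\infty$. Since $I(X';X'+Z_j)$ grows at most logarithmically in $\mathbb E\|X'\|^2$, these second moments are bounded. It follows that $g\to0$. By F3, $X+Z_1\to N_T$ in $\mathcal W$. Hence $X$ has bounded second moments and, by characteristic functions, converges weakly to $N_{\bar p_1}$. Along a subsequence, $X'$ converges weakly to some $X''$.

Differential entropies converge when the densities converge pointwise, are uniformly bounded, and have bounded second moments [26]. This applies to every variable above that contains Gaussian noise. In the limit,

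$$I(X'';X''+Z_j)\ge\delta,\qquad I(X'';\lambda X''+N_{v_1})=I(X'';\lambda X''+N_T).$$

By F1, the equality forces zero estimation error at a finite signal-to-noise ratio. Under Gaussian noise, the posterior and the prior have the same null sets, so $X''$ is constant. This contradicts the inequality. ∎

*Proof of Lemma 2:* Let $\imath$ be the information density of $n$ uses of a Gaussian channel with Gaussian input and signal-to-noise ratio $x\le2a$. Direct integration gives, for $|\lambda|\le1$,

$$\mathbb E\,e^{\lambda(\imath-n\log(1+x))}=\Big(1-\frac{\lambda^2x}{1+x}\Big)^{-n}\le e^{n\lambda^2x}.\tag{12}$$

Taking $\lambda=\pm a/32$ shows that deviations of size $na^2/8$ have negligible probability.

For (i), inequality (4) gives

$$\log(1+2a)\ge2r_0+a^2/4,\qquad \log(1+a)\ge r_0+a^2/4.$$

Accept a pair of distinct indices if its joint information density exceeds $2nr_0+na^2/8$ and both conditional densities exceed $nr_0+na^2/8$. Except with negligible probability, $m_2\ne m_3$ and the true pair is accepted.

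By Markov's inequality, a pair disjoint from the true one is accepted with probability at most $e^{-2nr_0-na^2/8}$. For a pair sharing one index, the bound is $e^{-nr_0-na^2/8}$. The union bound and Fano's inequality prove (i). The same argument shows that $H(m_2\mid G_{m_2}+N_1,\mathcal G)$ is negligible.

Next, we use the standard soft-covering estimate [20]. If $t\ge1+3a$, then $\log(1+a/t)\le\phi(3)\le r_0-a^2/4$. Jensen's inequality over the unsent codewords gives

$$n\,\mathbb E_{\mathcal G}K(G_{m_2}+N_t;a+t)\le\mathbb E\log(1+e^\imath/M)\le\lambda^{-1}\mathbb E(e^\imath/M)^\lambda,\tag{13}$$

where $K$ is evaluated given $\mathcal G$. By (12) with $\lambda=a/32$, this is negligible. The left side equals $n\log(1+a/t)-I(m_2;G_{m_2}+N_t\mid\mathcal G)$.

By Pinsker's inequality, given $\mathcal G$, we can couple $G_{m_2}+N_t$ with $N_{a+t}$ so that they differ with negligible overall probability $\delta$. Replacing one by the other changes the conditional entropy of the other index by at most $\delta\log M$ plus the binary entropy of $\delta$. This change is negligible.

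For (ii), apply this replacement, after scaling, to $\xi G_{m_3}+N_{1-|\xi|^2a}$. Its signal-to-noise ratio is at most $a/(2-a)\le a/(1+3a)$. The observation becomes $G_{m_2}+N_1$, which was treated above.

For (iii), write the mutual information as $I(m_2;\cdot\mid m_3,\mathcal G)+I(m_3;\cdot\mid\mathcal G)$. Apply (13) to the first term, and apply the replacement followed by (13) to the second. Up to negligible terms, the sum is

$$n\log\Big(1+\frac at\Big)+n\log\Big(1+\frac a{t+a}\Big)=n\log\Big(1+\frac{2a}t\Big).\qquad∎$$

*Proof of Lemma 3:* Put $T=P+v$ and $\Delta(s)=q_W(s)-z$. On $[0,\Lambda]$, the function $\Delta$ is nonnegative and nonincreasing, and uniformly

$$\mu_W(s)=\frac z{1+sz}+(1+o(1))\Delta(s).\tag{14}$$

We give the receiver a noisy copy of the interference. Its noise is correlated with the channel noise so that the copy would be useless if $W$ were Gaussian with power $z$. Correlated side information of this kind goes back to [2], [3], [4]; see also [21].

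For $0<\sigma\le\Lambda-2/v$, let $Z'$ and $Z''$ be independent Gaussian vectors with variances $1/\sigma$ and $v''=v-z^2\sigma$. Realize the channel noise as $Z=Z''-z\sigma Z'$. Put $U=W+Z'$, $V=W+Z$ and $g=1+z\sigma$. Then

$$V=gW+Z''-z\sigma U.$$

By (14), the residual $V'=V-\mathbb E[V\mid U]$ has power

$$u=g^2\mu_W(\sigma)+v''=v+z+(1+o(1))\Delta(\sigma).$$

Since $g^2/v''=(1+o(1))/v$, fact F1 and (14) give

$$\begin{aligned}\tfrac1nh(V\mid U)&=\log(\pi ev'')+\int_\sigma^{\sigma+g^2/v''}\mu_W(s)\,ds\\&\ge\log(\pi e(v+z))+\frac{1-o(1)}v\,\Delta(\sigma+2/v).\end{aligned}\tag{15}$$

As $U$ is independent of $X$,

$$I(X;X+V)\le I(X;X+V\mid U)\le h(X+V')-h(V\mid U).$$

Therefore

$$\eta\ge K(X+V';P+u)+\frac{1-o(1)}v\Delta(\sigma+2/v)-\frac{1+o(1)}T\Delta(\sigma).$$

Consider the admissible multiples $\sigma$ of $2/v$. Either one of them satisfies $\Delta(\sigma+2/v)\ge\sqrt{v/T}\,\Delta(\sigma)$, or $\Delta$ decays geometrically for order $\Lambda$ steps and $\Delta(\sigma)\le\epsilon^3$ at the last one. In both cases, there is a $\sigma$ with

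$$K(X+V';P+u)+c\,\Delta(\sigma)\le\eta+O(\epsilon^3),\tag{16}$$

where $c>0$ is a constant. This proves (a).

For (b), we use transport distances, as in [8]. Both terms on the left of (16) are $\tilde O(\epsilon^2)$. By (15),

$$K(V';u)\le\log(\pi eu)-\tfrac1nh(V\mid U)=O(\Delta(\sigma)).$$

Fact F3 now gives $\mathcal W(V',N_u)=\tilde O(\epsilon)$ and $\mathcal W(X+V',N_{P+u})=\tilde O(\epsilon)$. Since $u=v+O(\epsilon)$, the triangle inequality yields $\mathcal W(X+Z,N_T)=\tilde O(\epsilon)$. Hence $Y=X+W+Z$ satisfies $\mathcal W(Y,W+N_T)=\tilde O(\epsilon)$.

Let $\omega=O(\epsilon)$ be the power of $W$. By F4 with $s=\sqrt\epsilon$, followed by F1,

$$\begin{aligned}K(Y;T+\omega)&\ge K(W+N_{T+s};T+\omega+s)-\tilde O(\epsilon^{3/2})\\&\ge\frac\omega T-\int_0^{1/T}\mu_W(x)\,dx-\tilde O(\epsilon^{3/2}).\end{aligned}$$

Thus

$$\tfrac1nh(Y)\le\log(\pi eT)+\int_0^{1/T}\mu_W(x)\,dx+\tilde O(\epsilon^{3/2}).$$

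Subtracting $\frac1nh(V)=\log(\pi ev)+\int_0^{1/v}\mu_W(x)\,dx$ gives

$$\tfrac1nI(X;Y)\le\log\frac Tv-\int_{1/T}^{1/v}\mu_W(x)\,dx+\tilde O(\epsilon^{3/2}).$$

By hypothesis, the left side is at least $\log(T/v)-z(1/v-1/T)-\tilde O(\epsilon^2)$. Since $\mu_W=q_W-O(\epsilon^2)$ on this interval, (b) follows. ∎
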